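\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{How Many Retrainings Does It Take to Validate a Local Classifier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many times a black-box local classifier must be retrained to
bound its error rate as tightly, up to a constant factor, as a fresh test set
of the same size would. For $n$ in-sample examples, fixed locality, and bound
failure probability $\delta\in[1/n,1/4]$, an error bound range of
$O(\sqrt{\ln(1/\delta)/n})$ takes $\Theta(\ln\ln((\ln n)/\delta))$
retrainings. At fixed confidence this is $\Theta(\ln\ln\ln n)$. The lower
bound holds even for adaptive validation of 1-nearest neighbor classifiers.
\end{abstract}

\section{Introduction}

A learning rule is $k$-local if each of its classifications rests on at most
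$k$ training examples: as long as those examples are kept, withholding others
does not change the classification. The $k$-nearest neighbor ($k$-nn) rule is
$k$-local for every distance function. So are stable compression schemes of
size $k$ \cite{bousquet}, which include hard-margin support vector machines on
separable data in $k-1$ dimensions.

An error bound consists of an estimate of a classifier's out-of-sample error
rate, a range $\epsilon$, and a failure probability $\delta$ for the claim that
the estimate is within $\epsilon$ of that rate. For $k$-nn classifiers, Rogers
and Wagner \cite{rogers} show that the leave-one-out estimate has mean squared
error $O(k/n)$. Devroye and Wagner \cite{devroye79} and Celisse and Mary-Huard
\cite{celisse} give exponential bounds, and Bax \cite{bax12} obtains expected
range $O((k/n)^{2/5})$ for arbitrary distance functions. For background, see
Devroye et al.\ \cite{devroye96}.

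The closest earlier work is the speculate-correct method of Bax, Weng, and
Tian \cite{bwt}. It selects $r$ validation subsets of equal size and combines
the $2^r-1$ classifiers formed by withholding their unions. Averaging over
choices of subsets gives range $O(n^{-r/(2r+1)}\sqrt{k+r})$, which becomes
$O(\sqrt{(k+\ln n)/n})$ when $r$ is of order $\ln n$. At that point even a
single choice of subsets involves $n^{\Theta(1)}$ classifiers. For $k$-nn with
a known distance function, their outputs can be read from neighbor lists.

Suppose instead that the rule is a black box. We know that it is local, but we
cannot see which examples it uses, so each classifier costs a retraining. How
many retrainings do we need? Related work studies how cross-validation error
depends on the number of folds \cite{nachum}, how to speed up cross-validation
for incremental learners \cite{joulani}, and the limits of black-box evaluation
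without assumptions \cite{luo}. We know of no earlier work on this question
for local rules.

To see why few retrainings might be enough, consider disjoint validation
subsets $V_1,V_2,V_3$.
\begin{enumerate}
\item \emph{Speculate.} Withhold $V_1$, and use it to validate the resulting
classifier. The bias comes from inputs affected by $V_1$.
\item \emph{Correct.} Use $V_2$ to estimate that bias. The quantity being
averaged is usually zero, so $V_2$ can be much smaller than $V_1$. The
remaining bias comes from inputs affected by both subsets. Estimate it with a
still smaller $V_3$.
\item \emph{Retract.} The bias now involves three subsets and eight
classifiers. Use $V_1$ to estimate the part in which $V_1$ is withheld. What
is left involves only $V_2$ and $V_3$, and four classifiers.
\end{enumerate}
If we go on correcting and retracting, then each step costs four new
classifiers, and each new subset's share of the data is roughly the product of
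the previous two shares. We show that $4r-5$ classifiers give range
\[
O\big((k/n)^{b_r/(2b_r+1)}\big)
\]
at fixed confidence, where $b_2,b_3,b_4,b_5,\ldots=3,6,11,19,\ldots$ grow like
the Fibonacci numbers. For example, three classifiers give exponent $3/7$,
where equal subsets give $2/5$. For range $O(\sqrt{k\ln(1/\delta)/n})$, it is
enough to have $O(\ln(1/\delta)\ln\ln n)$ classifiers. Locality then lets us
recover all of them exactly from
\[
O\Big(k^2\ln\ln\frac{\ln n}{\delta}\Big)
\]
retrainings. For fixed $k$ and $1/n\le\delta\le1/4$, we show that no method
can improve this count by more than a constant factor.

Section~\ref{sec:scr} gives definitions and the identity behind retraction.
Section~\ref{sec:bounds} derives error bounds from it. Section~\ref{sec:comp}
reduces the number of retrainings needed to compute them.
Section~\ref{sec:lower} proves the matching lower bound, and
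Section~\ref{sec:end} discusses what remains open.

\section{Speculate-Correct-Retract}\label{sec:scr}

Let $F$ be a sequence of $n$ examples $z=(x,y)$, drawn i.i.d.\ from a
distribution $D$, with labels $y\in\{0,1\}$. Identify examples in $F$ by
position, so that subsets of $F$ are subsequences. Throughout, $n\ge100$,
$1\le k\le n$, and $0<\delta\le1/4$. All maps are assumed measurable. Constants
in $O(\cdot)$ are absolute unless we say otherwise.

A rule maps each training set $G$ to a classifier $g_G$. It is
\emph{$k$-local} if, for every $G$ and input $x$, there is a \emph{witness}
$N_x(G)\subseteq G$ with at most $k$ examples such that
\[
N_x(G)\subseteq G'\subseteq G\implies g_{G'}(x)=g_G(x).
\]
Let $\ell_z(G)=I(g_G(x)\ne y)$, where $I$ is the indicator function. We wish to
bound the error rate of the full classifier,
\[
p^*=E_{z\sim D}\,\ell_z(F).
\]

A \emph{validator with $B$ retrainings} is given $k$, $\delta$, $F$, and $g_F$,
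but not the rule. For $b=1,\ldots,B$, it selects a set $U_b\subseteq F$ to
withhold and receives the classifier $g_{F-U_b}$, which it may evaluate on any
inputs. Its choices may be random and may depend on everything it has seen. It
then outputs an estimate. It has \emph{range $\epsilon$} if, for every
$k$-local rule and every $D$, the estimate is within $\epsilon$ of $p^*$ with
probability at least $1-\delta$ over $F$ and the validator's random choices.

Let $V_1,\ldots,V_r$ be disjoint subsets of $F$. For any function $\ell$ of
training sets, define withholding and correction operators
\[
(W_i\ell)(G)=\ell(G-V_i),\qquad C_i=1-W_i.
\]
These operators commute. In this notation, speculate-correct rests on the
expansion $1=\sum_i W_iC_1\cdots C_{i-1}+C_1\cdots C_r$. Retraction keeps the
products short.

\begin{thm}\label{identity}
For all $r\ge2$,
\begin{equation}\label{eq:id}
1=W_1+W_2C_1+\sum_{s=3}^r\big(W_sC_{s-2}C_{s-1}-W_{s-2}C_{s-1}C_s\big)
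+C_{r-1}C_r.
\end{equation}
\end{thm}

\begin{proof}
For $r=2$, we have $1=W_1+C_1=W_1+W_2C_1+C_1C_2$. To go from $s-1$ to $s$,
expand the last product:
\begin{align*}
C_{s-2}C_{s-1}&=W_sC_{s-2}C_{s-1}+C_{s-2}C_{s-1}C_s\\
&=W_sC_{s-2}C_{s-1}-W_{s-2}C_{s-1}C_s+C_{s-1}C_s.\qedhere
\end{align*}
\end{proof}

Call $C_{r-1}C_r$ the \emph{remainder}, and call the other products in
Equation~\ref{eq:id} \emph{terms}. Each term has the form
$\pm W_i\prod_{j\in J}C_j$, with $i\notin J$ and $|J|\le2$. Its \emph{step} $s$
is the largest index in it. Steps 1 and 2 have one term each, and later steps
have two. For each term, define
\[
f_{i,J}(z,G)=\sum_{S\subseteq J}(-1)^{|S|}\,
\ell_z\Big(G-V_i-\bigcup_{j\in S}V_j\Big).
\]
Then $|f_{i,J}|\le2$. All classifiers in this sum withhold $V_i$, so $V_i$ is
available to validate it.

The terms withhold only the unions indexed by $\{1\}$, $\{2\}$, $\{1,2\}$, and,
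for $3\le s\le r$, by
\[
\{s\},\quad\{s-1,s\},\quad\{s-2,s\},\quad\{s-2,s-1,s\}.
\]
So they use $4r-5$ classifiers, and each example is withheld from at most eight
of them.

\section{Error Bounds for Local Classifiers}\label{sec:bounds}

As in multilevel Monte Carlo \cite{giles}, we spend fewer examples on terms
with less variance. Let $a_1=1$, $a_2=2$, and $a_i=a_{i-1}+a_{i-2}+1$. Let
$b_r=a_{r-1}+a_r$. By induction, $b_r\ge\phi^r$, where $\phi=(1+\sqrt5)/2$. For
a parameter $q\in(0,1]$, let
\[
u_i=4^{-i}q^{a_i},\qquad t_i=u_i/k,\qquad u_J=\prod_{j\in J}u_j.
\]
Then $\sum_i t_i\le q/3$. Also, $1/u_1=u_1/u_2=4/q$, and
$u_{s-2}u_{s-1}/u_s=4^{3-s}/q$ for $s\ge3$. Since the $u_i$ decrease, every
term at step $s$ satisfies
\begin{equation}\label{eq:ratio}
u_J/t_i\le4^{3-s}k/q.
\end{equation}

A \emph{round} starts from a set $P\subseteq F$. Each example in $P$
independently joins $V_i$ with probability $t_i$, for $i=1,\ldots,r$, and
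otherwise joins no validation subset. The round's estimate is
\[
\hat p=\sum_{\text{terms}}\pm\frac1{|P|\,t_i}\sum_{z\in V_i}f_{i,J}(z,F),
\]
with signs from Equation~\ref{eq:id}. (Set $\hat p=0$ if $P$ is empty.) Use
$E_V$ for expectation over the random assignments, with $F$ and $P$ fixed.

The first lemma shows that corrections are rarely nonzero.

\begin{lem}\label{rare}
For every example $z=(x,y)$, every $G\subseteq F$, and every term,
\[
E_V\{f_{i,J}(z,G)^2\mid V_i\}\le36u_J
\quad\text{and}\quad
E_V\big|(C_{r-1}C_r\ell_z)(G)\big|\le18u_{r-1}u_r.
\]
\end{lem}

\begin{proof}
Condition on any validation subsets other than $V_j$. Since
$\sum_it_i\le1/3$, each example is then in $V_j$ with probability at most
$1.5t_j$. So a witness determined by the conditioning meets $V_j$ with
probability at most $1.5u_j$.

Let $G'=G-V_i$. The case $J=\emptyset$ is immediate. If $J=\{j\}$, then
$f_{i,J}=0$ unless $V_j$ meets $N_x(G')$, which gives the bound. Now let
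$J=\{j,j'\}$. If $f_{i,J}\ne0$, then $V_j$ or $V_{j'}$ meets $N_x(G')$. Suppose
$V_j$ does. Write
\[
f_{i,J}=\big[\ell_z(G')-\ell_z(G'-V_{j'})\big]
-\big[\ell_z(G'-V_j)-\ell_z(G'-V_j-V_{j'})\big].
\]
Both brackets vanish unless $V_{j'}$ meets $N_x(G')\cup N_x(G'-V_j)$. Counting
both orders of $j$ and $j'$, the probability that $f_{i,J}\ne0$ is at most
$2(1.5u_j)(3u_{j'})=9u_J$. Now use $|f_{i,J}|\le2$. The same argument with
$G'=G$ and no conditioning on $V_i$ bounds the remainder.
\end{proof}

We compare $\hat p$ to $p^*$ through the leave-one-out average
\[
\lambda(P)=\frac1{|P|}\sum_{z\in P}\ell_z(F-z),
\]
which the validator never computes.

\begin{lem}\label{round}
For every $F$ and every nonempty $P\subseteq F$,
\[
E_V|\hat p-\lambda(P)|\le70\sqrt{\frac{k}{q|P|}}+q^{b_r}.
\]
Also, $|E_V\hat p-\lambda(P)|\le18u_{r-1}u_r$.
\end{lem}

\begin{proof}
For a term at step $s$, write $f$ for $f_{i,J}$, and let
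\[
f_z=f(z,F-z),\qquad \xi_z=\frac{I(z\in V_i)}{t_i}-1,\qquad
Y=\frac1{|P|}\sum_{z\in P}\xi_zf_z.
\]
If $z\in V_i$, then $f_z=f(z,F)$. So, by Theorem~\ref{identity},
$\hat p-\lambda(P)$ is the signed sum of the variables $Y$, minus an average of
remainders. By Lemma~\ref{rare}, that average has expected absolute value at
most $18u_{r-1}u_r\le q^{b_r}$. Since $f_z$ does not depend on the assignment
of $z$, we have $E_VY=0$, which proves the second claim. For the same reason,
\begin{equation}\label{eq:diag}
E_V\{\xi_z^2f_z^2\}\le36u_J/t_i\le36\cdot4^{3-s}k/q.
\end{equation}

Next consider distinct $z,z'\in P$. Let $d_{z,z'}=f(z,F-z-z')-f_z$. Let $E'$
denote expectation given the assignments of all other examples. Then $f_z$
depends only on the assignment of $z'$, and it equals $f(z,F-z-z')$ when
$z'\in V_i$. Hence
\[
E'\{\xi_z\xi_{z'}f_zf_{z'}\}=E'\{\xi_{z'}f_z\}\,E'\{\xi_zf_{z'}\}
=E'd_{z,z'}\;E'd_{z',z}\le\tfrac12E'\{d_{z,z'}^2+d_{z',z}^2\}.
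\]
So the cross products contribute at most $\sum_zE_VQ_z$ to $|P|^2E_VY^2$, where
$Q_z=\sum_{z'}d_{z,z'}^2$.

Each of the at most four losses in $f_z$ changes for at most $k$ choices of
$z'$. So $Q_z\le16k$, by Cauchy-Schwarz. For $s\ge3$ we need a better bound.
Let $J=\{j,j'\}$, and let $N=N_x(F-z-V_i)$. If $V_j\cup V_{j'}$ misses $N$,
then $f_z=0$, and $f(z,F-z-z')=0$ for all $z'\notin N$. Therefore
\[
Q_z\le16k\,I(V_j\cup V_{j'}\text{ meets }N)+\sum_{z'\in N}f(z,F-z-z')^2.
\]
The set $N$ is determined by $V_i$, so Lemma~\ref{rare} applies to each
summand. Since $j$ and $j'$ are distinct and at least $s-2$,
\[
E_VQ_z\le24k(u_j+u_{j'})+36ku_ju_{j'}\le9\cdot4^{3-s}k.
\]
The final bound also holds for $s\le2$, because $Q_z\le16k$. Combine it with
Inequality~\ref{eq:diag}:
\[
E_VY^2\le45\cdot4^{3-s}\frac{k}{q|P|}.
\]
Take square roots and sum. The sum of $2^{-s}$ over all terms is at most $5/4$,
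and $\sqrt{45}\cdot8\cdot5/4<70$.
\end{proof}

The next lemma is an exponential counterpart of the Rogers-Wagner inequality.
Its proof averages holdout estimates inside an exponential moment, as Hoeffding
\cite{hoeffding} does for U-statistics.

\begin{lem}\label{loo}
With probability at least $1-\delta$ over $F$,
\[
|\lambda(F)-p^*|=O\big(\sqrt{k\ln(1/\delta)/n}\big).
\]
\end{lem}

\begin{proof}
Let $\epsilon=\sqrt{k\ln(2/\delta)/n}$. We may assume $\epsilon\le1$. For this
proof only, take $P=F$, $q=1$, and the least $r\ge2$ with
$16^{-r}\le\epsilon$. For a term $f=f_{i,J}$ at step $s$, let
\[
\mu=E_{z\sim D}f(z,F),\qquad v=E_{z\sim D}f(z,F)^2,\qquad
\sigma^2=\frac{36u_J}{nt_i}=O(4^{-s}k/n).
\]
Split the term's estimation error as
\[
\frac1{nt_i}\sum_{z\in V_i}f(z,F)-\mu=X+\Big(\frac{|V_i|}{nt_i}-1\Big)\mu,
\qquad X=\frac1{nt_i}\sum_{z\in V_i}\big(f(z,F)-\mu\big).
\]
By Lemma~\ref{rare}, $E_V\{v\mid V_i\}\le36u_J$ for every $F$. So, by
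Cauchy-Schwarz, the mean of the second part over assignments is at most
$\sigma$ in absolute value. By Theorem~\ref{identity} and Lemma~\ref{rare},
$p^*$ is within $18u_{r-1}u_r$ of the signed sum of the values $E_V\mu$. With
the second claim of Lemma~\ref{round}, this gives
\begin{equation}\label{eq:loo}
|\lambda(F)-p^*|\le\sum_{\text{terms}}\big(|E_VX|+\sigma\big)+O(16^{-r}).
\end{equation}

Fix the assignment of positions and the examples outside $V_i$. Then $X$ is a
sum of independent centered variables, each at most $4/(nt_i)$ in absolute
value. Since $e^t\le1+t+t^2$ for $|t|\le1$, for $|\beta|\le nt_i/4$ we have
\[
E_F\exp\Big(\beta X-\frac{\beta^2|V_i|v}{(nt_i)^2}\Big)\le1.
\]
Average over assignments, and move $E_V$ into the exponent by Jensen's
inequality. Since $E_V\{|V_i|v\}\le36u_Jnt_i$ for every $F$,
\[
E_F\exp(\beta E_VX)\le\exp(\beta^2\sigma^2).
\]
Let $\nu=s+\ln(2/\delta)$. Markov's inequality with
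$\beta=\pm\min(\sqrt\nu/\sigma,\,nt_i/4)$ shows that, except with probability
$2e^{-\nu}=\delta e^{-s}$,
\[
|E_VX|\le2\sigma\sqrt\nu+\frac{4\nu}{nt_i}
\le2\sigma\sqrt\nu+\frac{4^{s+1}\nu k}{n}.
\]
These probabilities sum to less than $\delta$ over the terms. When all the
bounds hold, the right side of Inequality~\ref{eq:loo} is
$O(\epsilon+r4^r\epsilon^2)$. Finally, $r4^r\le16^r\le256/\epsilon$.
\end{proof}

To obtain high confidence, take a median of repeated estimates \cite{jvv}. Let
$R$ be the least odd integer with $R\ge\log_2(10/\delta)$, and set
\[
q=\frac1R\Big(\frac kn\Big)^{1/(2b_r+1)}.
\]
Run $R$ rounds. Round $h$ starts from the set $P_h$ of examples that joined no
validation subset in earlier rounds. (Examples outside $P_h$ are still used for
training.) Let $\tilde p$ be the median of the estimates
$\hat p_1,\ldots,\hat p_R$, clipped to $[0,1]$. This uses $(4r-5)R$
classifiers, and each example is still withheld from at most eight of them.

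\begin{thm}\label{upper}
For every $k$-local rule, every $D$, and every $r\ge2$, with probability at
least $1-\delta$,
\[
|\tilde p-p^*|=O\Big(\sqrt{\ln(1/\delta)}\;(k/n)^{b_r/(2b_r+1)}\Big).
\]
\end{thm}

\begin{proof}
If $n<18R$, the claim is trivial for a large enough constant. Otherwise, fix
$F$. Examples belong to $P_h$ independently, with a common probability that is
at least $1-Rq/3\ge2/3$. By Hoeffding's inequality, $|P_h|<n/2$ has probability
at most $e^{-n/18}\le e^{-R}$. Given its size, $P_h$ is a uniformly random
subset of $F$. So Hoeffding's inequality for sampling without replacement
\cite{hoeffding} shows that, except with probability $3Re^{-R}$,
\[
\forall h:\quad|P_h|\ge n/2\quad\text{and}\quad
|\lambda(P_h)-\lambda(F)|\le\sqrt{R/n}.
\]

Call round $h$ bad if $|P_h|\ge n/2$ and
\[
|\hat p_h-\lambda(P_h)|>16\big(100\sqrt{k/(qn)}+q^{b_r}\big).
\]
By Lemma~\ref{round}, this has probability at most $1/16$, given the earlier
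rounds. So at least half the rounds are bad with probability at most
$2^R16^{-R/2}=2^{-R}$. Since $3Re^{-R}+2^{-R}\le5\cdot2^{-R}\le\delta/2$, with
probability at least $1-\delta/2$,
\[
|\tilde p-\lambda(F)|=O\big(\sqrt R\,(k/n)^{b_r/(2b_r+1)}\big).
\]
Apply Lemma~\ref{loo} with $\delta/2$.
\end{proof}

At fixed confidence, one round is enough. With $P=F$ and
$q=(k/n)^{1/(2b_r+1)}$, Lemmas~\ref{round} and~\ref{loo} give
$E|\hat p-p^*|=O((k/n)^{b_r/(2b_r+1)})$ from $4r-5$ classifiers.

\begin{cor}\label{direct}
Range $O(\sqrt{k\ln(1/\delta)/n})$ is achieved using
$O(\ln(1/\delta)\ln\ln n)$ classifiers.
\end{cor}

\begin{proof}
Set $r=\lceil\log_\phi\ln n\rceil$. Then $b_r\ge\ln n$, so
\[
(k/n)^{b_r/(2b_r+1)}\le n^{1/(4b_r+2)}\sqrt{k/n}\le e^{1/4}\sqrt{k/n}.
\qedhere
\]
\end{proof}

\section{Computation}\label{sec:comp}

We need not retrain once for each classifier in $\tilde p$. Instead, we can
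withhold several sets at once and recover each classifier by a vote. The design
is a random superimposed code, as in group testing \cite{kautz}. The vote
resembles out-of-bag prediction \cite{breiman}, but for local rules it is
exact.

\begin{lem}\label{groups}
Let $A_1,\ldots,A_m\subseteq F$, with $m\ge2$, and suppose each example is in
at most eight of these sets. For a $k$-local rule, the classifiers
$g_{F-A_1},\ldots,g_{F-A_m}$ can be recovered on all inputs from
$O(k^2\ln m)$ retrainings.
\end{lem}

\begin{proof}
A \emph{grouping} assigns each index in $\{1,\ldots,m\}$ to one of $128k$
groups. Draw $L=\lfloor(8k+1)\log_2m\rfloor+1$ independent uniform groupings.
Fix an index $j$ and a set $S$ of at most $8k$ other indices. In each grouping,
$j$ shares a group with a member of $S$ with probability at most $1/16$. So
this happens in at least half the groupings with probability at most
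$2^L16^{-L/2}=2^{-L}$. There are at most $m^{8k+1}<2^L$ pairs $(j,S)$. Hence
there are $L$ groupings such that, for every pair, a strict majority separate
$j$ from $S$. Fix such groupings.

For each group in each grouping, retrain with the union of that group's sets
withheld. This takes $128kL$ retrainings. To recover $g_{F-A_j}(x)$, take the
majority vote of the $L$ classifiers whose groups contain $j$.

To check the vote, let $S$ index the sets that meet $N_x(F-A_j)$. Then
$|S|\le8k$ and $j\notin S$. Whenever a grouping separates $j$ from $S$, the
training set for $j$'s group contains $N_x(F-A_j)$ and is contained in $F-A_j$.
So its classifier outputs $g_{F-A_j}(x)$.
\end{proof}

\begin{thm}\label{few}
There is a validator for $k$-local rules with range
$O(\sqrt{k\ln(1/\delta)/n})$ that uses $O(k^2\ln\ln((\ln n)/\delta))$
retrainings. It selects the positions to withhold before seeing any data.
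\end{thm}

\begin{proof}
Apply Lemma~\ref{groups} to the classifiers in Corollary~\ref{direct}. Their
number is $O(\ln^2((\ln n)/\delta))$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Lemma~\ref{groups} works because $B$ withheld sets have exponentially many
intersections. We now show that the number of intersections also limits what a
validator can learn. Throughout this section, fix a validator with $B$
retrainings that has range $\epsilon$ for all 1-nn rules, and let
\[
w=\max(1,\epsilon\sqrt n).
\]

Both of our arguments use the following construction. The inputs are
$1,\ldots,M$, and we let $M\to\infty$ with $n$ fixed. Each input has a fixed
label, positive (1) or negative (0), and has directed \emph{links} to some
inputs. The distance from $x$ to itself is zero. Its distance to another input
is
\[
\begin{array}{c|cc}
&\text{positive}&\text{negative}\\\hline
\text{linked from }x&1&2\\
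\text{not linked from }x&3&4
\end{array}
\]
As in \cite{bwt}, distances need not form a metric. The 1-nn rule classifies
its training inputs correctly. If the training set has no positive example,
including when it is empty, the rule always outputs 0. Otherwise, it outputs 0
on a non-training input $x$ exactly when
\begin{equation}\label{eq:bit}
x\text{ links to a negative training input and to no positive one.}
\end{equation}
We choose the labels, links, and input distribution at random. The validator's
guarantee holds for each choice, so it holds on average.

The first lemma gives the dependence on $n$. Large intersections reveal values
of a polynomial, and the error rate depends on its value at one further point.
Small intersections have too few examples to fill the gap. The proof uses a
first-moment variant of the van Trees argument \cite{gill}.

\begin{lem}\label{lowern}
Let $K=4^B+2$. Then $\sqrt n\le(40K^3w)^{3^K}$.
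\end{lem}

\begin{proof}
\emph{The instance.} Draw
$\theta=(\theta_0,\ldots,\theta_{K-1})\in[-\frac12,\frac12]^K$ with density
$\rho(\theta)=\prod_c2\cos^2(\pi\theta_c)$. Direct integration gives
$E\|\nabla\ln\rho\|^2=4\pi^2K$, in the Euclidean norm. Independently give each
input a uniform type $c\in\{0,\ldots,K-1\}$. An input of type $c$ is positive
with probability $(1+\theta_c)/2$, and it independently links to each other
input with probability $1-2^{-c/n}$. The input distribution is uniform. Define
\[
\zeta_m=2^{(m-n)/n},\qquad
\psi_\theta(m)=\frac1K\sum_{c=0}^{K-1}\theta_c\zeta_m^{\,c}.
\]

Let $n_0$ be the number of negative examples in $F$, and let $\mathcal E$ be
the event $n/8\le n_0<n$. It fails with probability at most
$e^{-n/32}+(3/4)^n<0.05$. As $M\to\infty$, the inputs in $F$ are distinct with
probability tending to one. On $\mathcal E$, the full classifier then outputs 0
on an out-of-sample input of type $c$ with probability
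$\zeta_{n_0}^{\,c}-\zeta_0^{\,c}$. By the law of large numbers over those
inputs, $p^*-p_\theta\to0$ in probability on $\mathcal E$, where
\[
p_\theta=\tfrac12-\tfrac12\psi_\theta(n)+\psi_\theta(n_0)-\psi_\theta(0).
\]

The names of the sampled inputs, and the types and links of the unsampled
inputs, are independent of $\theta$ and of the labels, types, and links of the
sampled inputs. Give them to the validator as part of its random seed.
Everything else it sees is determined by a \emph{transcript} $\omega$ of binary
observations. These are the $n$ labels, followed by an answer for each
retraining $b$ and each $z\in U_b$, stating whether Condition~\ref{eq:bit}
holds for $z$. Take $M$ large and fix a favorable seed. For any
$\epsilon'>\epsilon$, this gives a deterministic validator with
\begin{equation}\label{eq:success}
\Pr\{\mathcal E\text{ and }|\hat p(\omega)-p_\theta|\le\epsilon'\}\ge\tfrac12.
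\end{equation}
The claimed bound is continuous in $\epsilon$, so we write $\epsilon$ for
$\epsilon'$.

\emph{The likelihood.} A transcript determines the withheld sets. It occurs
exactly when each example separately has its recorded label and gives its
recorded answers. So its probability is $L_\omega(\theta)=\prod_zL_z(\theta)$,
with
\[
L_z(\theta)=\frac1K\sum_c\frac{1\pm\theta_c}{2}\,\varphi_{z,c}.
\]
Here the sign is given by the label of $z$, and $\varphi_{z,c}$ is the
probability of its answers given type $c$. The same formula holds for initial
segments of transcripts. Since $|\theta_c|\le\frac12$, we have
$\|\nabla\ln L_z\|\le2$.

For $S\subseteq\{1,\ldots,B\}$, let $U_S=\bigcap_{b\in S}U_b$, with
$U_\emptyset=F$. Let $m(S,S')$ be the number of positive examples in $U_S$ plus
the number of negative examples in $U_{S'}$. Call these $4^B$ numbers, together
with $n_0$, the \emph{nodes}. One node is $m(\emptyset,\emptyset)=n$.

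Suppose $A$ is the set of retrainings that have withheld $z$ so far. The
answers of $z$ are a function of the indicators that $z$ links to no positive
example in $F-U_b$, and that it links to no negative one, for $b\in A$. Any
function of indicators is a linear combination of their products. Given type
$c$, the product of the first kind over $b\in S$ and the second kind over
$b\in S'$ has mean $\zeta_{m(S,S')}^{\,c}$. For $S,S'\subseteq A$, we have
$m(S,S')\ge|U_A|$. Therefore
\begin{equation}\label{eq:nodes}
L_z\text{ depends on }\theta\text{ only through }\psi_\theta(m)
\text{ at nodes }m\ge|U_A|.
\end{equation}

\emph{A nearly invisible direction.} Let $\gamma=1/(16K^2w)$ and
\[
\alpha_0=K,\qquad\tau_j=(\gamma/\alpha_j)^2,\qquad
\alpha_{j+1}=6\alpha_j/\tau_j.
\]
The $\alpha_j$ increase, each $\tau_j\le1/8$, and
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{\gamma}{\sqrt6}\Big(\frac{\sqrt6K}{\gamma}\Big)^{3^j}
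\le\frac{\gamma}{\sqrt6}(40K^3w)^{3^j}.
\end{equation}
For a complete transcript in $\mathcal E$, sort the nodes as
$m_0\ge\cdots\ge m_{K-2}$. Let $j=j(\omega)$ be the first index with
$m_j<\tau_jn$, or $K-1$ if there is none. Define
$\Delta=\Delta(\omega)\in\mathbb R^K$ by matching coefficients in
\[
\frac1K\sum_c\Delta_c\zeta^c=
\prod_{i<j}\frac{\zeta_{m_i}-\zeta}{\zeta_{m_i}-\zeta_0}.
\]
Then $\psi_\Delta(0)=1$, and $\psi_\Delta$ vanishes at every node of size at
least $\tau_jn$, including $n$ and $n_0$. So the directional derivative
$\partial_\Delta p_\theta$ is $-1$. Since $\zeta_m-\zeta_0\ge m/(3n)$, the
absolute values of the coefficients of factor $i$ sum to at most $6/\tau_i$.
Hence $\|\Delta\|\le\alpha_j$.

Now let $j$ be any fixed index. Call the answer of $z$ in retraining $b$
\emph{$j$-exposed} if $|U_A|<\tau_jn$, where $A$ is the set of retrainings up
to $b$ that withhold $z$. Whether an answer is $j$-exposed is known before it
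is observed. Retraining $b$ has $2^{b-1}$ possible sets $A$, so there are at
most $2^B\tau_jn\le K\tau_jn$ such answers in all.

Each observation changes one factor $L_z$, so it changes the gradient of the
log likelihood by a vector of norm at most 4. That vector is the gradient of a
log conditional probability, so it has mean zero given $\theta$ and the past.
Let $Z_j$ be the sum of these vectors over the $j$-exposed answers. By
orthogonality of martingale differences,
\[
E\|Z_j\|\le4\sqrt{K\tau_jn}.
\]
For $j=j(\omega)$, Statement~\ref{eq:nodes} shows that the vectors for all other
observations are orthogonal to $\Delta$. So, on $\mathcal E$,
\[
|\partial_\Delta\ln L_\omega|=|\Delta\cdot Z_{j(\omega)}|
\le\sum_{j=0}^{K-1}\alpha_j\|Z_j\|.
\]

\emph{The probability of success.} Fix $\omega\in\mathcal E$, and consider a
line $\theta+t\Delta$. The condition $|\hat p(\omega)-p_{\theta+t\Delta}|
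\le\epsilon$ confines $t$ to an interval of length $2\epsilon$. Extended by
zero, $\rho L_\omega$ is continuously differentiable with compact support. So
its maximum on the line is at most
$\frac12\int|\partial_\Delta(\rho L_\omega)|\,dt$. Integrate over parallel
lines, sum over $\omega$, and use Inequalities~\ref{eq:success}
and~\ref{eq:alpha}:
\begin{align*}
\tfrac12&\le\epsilon\,E\big\{I(\mathcal E)\,
|\partial_\Delta\ln\rho+\partial_\Delta\ln L_\omega|\big\}\\
&\le2\pi\sqrt K\,\epsilon\,\alpha_{K-1}+4K^{3/2}\gamma\,\epsilon\sqrt n
\;\le\;\tfrac14\epsilon\,(40K^3w)^{3^{K-1}}+\tfrac14.
\end{align*}
So $\sqrt n\le w(40K^3w)^{3^{K-1}}\le(40K^3w)^{3^K}$.
\end{proof}

The second lemma gives the dependence on $\delta$. It uses a few influential
inputs, called hubs. With small but significant probability, nearly every
example has a hub that is withheld whenever that example is.

\begin{lem}\label{lowerd}
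Let $H=2^{B+1}$. Then $\min(n,1/\delta)\le5(400H^24^Hw^2)^H$.
\end{lem}

\begin{proof}
Increase $\epsilon$ to $w/\sqrt n$. If $n<144H^34^Hw^2$, we are done.
Otherwise, let
\[
\eta=3\cdot2^H\epsilon,\qquad m=\frac1{8H\eta^2}=\frac{n}{72H4^Hw^2}.
\]
Then $\eta\le\frac12$, $2H^2\le m\le n/8$, and $H\le n/2$.

\emph{The instance.} Choose $H$ distinct inputs uniformly at random as hubs,
and name them by the bit strings $(\beta_0,\ldots,\beta_B)$. Give each hub
probability $1/n$, and spread the remaining probability evenly over the other
inputs. Independently give each input a uniformly random set $T$ of hub names,
and link it to those hubs. Make it positive with probability
$(1+\theta(-1)^{|T|})/2$, where $\theta=\eta$ or $\theta=-\eta$.

A \emph{placement} assigns the hubs to distinct positions in $F$. The
probability that the hubs occur at those positions and nowhere else is
\[
n^{-H}(1-H/n)^{n-H}\ge(en)^{-H}.
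\]
Given this, the sampled inputs are distinct with probability tending to one as
$M\to\infty$. Given both events, the joint law of the sampled inputs, all sets
$T$, all labels, and the validator's seed is the same for every placement. Call
this law $Q_\theta$.

\emph{A simulation.} Under $Q_\theta$, run the validator without fixing a
placement. Maintain a partition of $F$ into cells, and assign each hub to a
cell. Start with one cell. At stage 0, split it by label. At stage $b\ge1$,
split every cell by membership in $U_b$. If both parts of a cell have at least
$m$ examples, divide its hubs between them according to bit $\beta_b$.
Otherwise, send all its hubs to the larger part, breaking ties in a fixed way.
Answer the validator as if each hub had the label of its cell and were withheld
exactly when its cell is.

Bit $\beta_b$ is not used before stage $b$, so dividing a nonempty set of hubs
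gives hubs to both parts. There are fewer than $H$ splits, and each leaves
fewer than $m$ additional examples without a hub in their cell. So fewer than
$Hm$ examples end in cells without hubs. Also, each final cell with a hub has
at least $m2^{-(B+1)}=m/H$ examples. So at least
\[
(m/H-H)^H\ge(m/(2H))^H
\]
placements put every hub in its final cell. By induction on $b$, each such
placement makes the real run agree with the simulation. These placements also
share one value of $p^*$, since they give the hubs the same labels. Say that
the simulation fails if its estimate is not within $\epsilon$ of that value.
Summing over placements,
\begin{equation}\label{eq:place}
\delta\ge(1-o(1))\Big(\frac{m}{2eHn}\Big)^H\,
Q_\theta\{\text{the simulation fails}\}.
\end{equation}

\emph{The simulation often fails.} Treat the names of the sampled inputs and
the sets $T$ of the unsampled inputs as part of the seed. Given the seed, each
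transcript is again a product event over the examples. So its likelihood ratio
relative to $\theta=0$ is
\[
\prod_{z\in F}(1+\theta\mu_z),\qquad
\mu_z=E_{Q_0}\{(2y-1)(-1)^{|T|}\mid\text{seed, transcript}\},
\]
where $y$ and $T$ belong to $z$. Suppose $z$ ends in a cell with a hub. That hub
is withheld whenever $z$ is. So adding it to $T$ or removing it from $T$
changes no answer for $z$, but reverses $(-1)^{|T|}$. Thus $\mu_z=0$.

For every $z$, we have $|\mu_z|\le1$ and $E_{Q_0}\mu_z=0$. Since
$-\ln(1+t)\le-t+t^2$ for $|t|\le\frac12$, the Kullback-Leibler divergence
between the laws of the seed and transcript satisfies
\[
-E_{Q_0}\sum_z\ln(1+\theta\mu_z)\le\eta^2Hm=\tfrac18.
\]
By Pinsker's inequality, the laws for $\theta=\pm\eta$ are each within total
variation distance $\frac14$ of the law for $\theta=0$. So they are within
$\frac12$ of each other.

Labels are marginally fair coins, so each occurs at least $m$ times, except
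with probability $2e^{-9n/32}$. In that case half the hubs are negative. The
full classifier outputs 0 on an unsampled input exactly when its set $T$ is a
nonempty set of negative hubs. The sum of $(-1)^{|T|}$ over such sets is $-1$.
So, as $M\to\infty$,
\[
p^*\to(1-H/n)\big(\tfrac12-\theta2^{-H}\big)
\]
in probability. The two limits differ by at least $3\epsilon$. Hence, for one
sign of $\theta$, the simulation fails with probability at least
$\frac14-2e^{-9n/32}-o(1)>\frac15$. Substitute this and the value of $m$ into
Inequality~\ref{eq:place}, and use $144e<400$.
\end{proof}

The two lemmas combine to match Theorem~\ref{few}.

\begin{thm}\label{main}
Fix $k$, and fix a constant $C$ that is sufficiently large in terms of $k$. For
$1/n\le\delta\le1/4$, the least number of retrainings with which a validator
for $k$-local rules has range $C\sqrt{\ln(1/\delta)/n}$ is
\[
\Theta\Big(\ln\ln\frac{\ln n}{\delta}\Big)
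\]
as $n\to\infty$, uniformly in $\delta$. The implied constants depend only on
$k$ and $C$.
\end{thm}

\begin{proof}
Theorem~\ref{few} gives the upper bound. For the lower bound, note that 1-nn
rules are $k$-local. Let $\Lambda=\ln\ln n+\ln(1/\delta)$. Taking logarithms
twice in Lemma~\ref{lowern} and once in Lemma~\ref{lowerd},
\[
\ln\ln n=O(4^B+\ln w),\qquad\ln(1/\delta)=O(4^B+2^B\ln w).
\]
So $\Lambda=O(4^B+\ln^2w)$. Since $w\le\max(1,C\sqrt\Lambda)$, we have
$\ln^2w=o(\Lambda)$. Therefore $B\ge\frac12\log_2\Lambda-O(1)$.
\end{proof}

The same results describe what a fixed number of retrainings can achieve.

\begin{cor}
Fix $k$ and $\delta=1/4$. Let $\gamma_B$ be the infimum of the $\gamma$ for
which $B$ retrainings give range $O(n^{-1/2+\gamma})$ as $n\to\infty$. Then
$\gamma_B>0$ for every $B$, and
\[
\gamma_B=\exp(-\exp(\Theta(B)))
\]
as $B\to\infty$, with constants depending on $k$.
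\end{cor}

\begin{proof}
Lemma~\ref{lowern} gives $\gamma_B\ge\frac12\,3^{-(4^B+2)}$. For large $B$,
Lemma~\ref{groups} lets us apply Theorem~\ref{upper} with
$r=\exp(\Omega(B/k^2))$. So $\gamma_B\le1/(4b_r+2)\le\phi^{-r}$.
\end{proof}

\section{Conclusion}\label{sec:end}

No fixed number of retrainings validates all local classifiers at rate
$n^{-1/2}$, but $\Theta(\ln\ln\ln n)$ retrainings do, for fixed locality and
confidence. Shrinking validation subsets and retraction reduce the number of
classifiers to $O(\ln\ln n)$. Voting recovers those classifiers from
logarithmically fewer retrainings. Neither step requires identifying a witness
or knowing anything about the input space.

We have not optimized constants. Those in Lemma~\ref{groups} are large, so at
practical sample sizes it is cheaper to train the classifiers of
Section~\ref{sec:bounds} directly. Their number does not depend on $k$.

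Our upper and lower bounds match for fixed $k$ and $\delta\ge1/n$. For growing
$k$ at fixed confidence, the upper bound for range $O(\sqrt{k/n})$ is
$O(\min(\ln\ln n,\,k^2\ln\ln\ln n))$. It would be interesting to know whether
order $\ln\ln n$ is ever necessary. The lower bounds cover validators that
withhold examples. Whether it helps to relabel examples or to train on
synthetic ones remains open.

\end{document}
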